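\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Tor}{\mathbb T}
\newcommand{\eye}{\mathbb I}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Cost}{\mathcal J}
\newcommand{\Inf}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Home}{\mathsf{Home}}

\title[Optimal Active Learning for the Planar Wiener Model]{Optimal Active Learning for the Planar Wiener Model: An $N\log N$ Law for Mapping under Drift}
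\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This paper determines how long a drifting vehicle must travel to learn an unknown planar field. The model is a Wiener system: a controlled random walk, observed through a noisy scalar function with $N$ Gaussian Fourier coefficients, where $N$ is proportional to the area. Over all feedback inputs and all estimators, $\Theta(N\log N)$ steps of one trajectory are necessary and sufficient to reach any fixed nontrivial accuracy, up to a global translation. Without process noise, $O(N)$ steps suffice. We enclose the optimal Bayesian error between two explicit curves. For small target errors they determine the leading constant of the trajectory length within a factor $1+4\sigma_w^2/U^2$, where $\sigma_w^2$ is the process noise variance and $U$ the input bound. Neither curve depends on the measurement noise. The lower bound uses a deformation of the field that no policy can detect. The upper bound turns rare peaks of the field into a hierarchy of landmarks. It needs no resets, beacons, known correspondences or small-noise assumption.
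\end{abstract}
\maketitle

\section{Introduction}
A static nonlinearity is hard to identify when its argument cannot be observed. This is the situation in Wiener models with process noise, where a linear system drives an unknown output function~\cite{hagenblad}. Mapping is a central example. An underwater vehicle knows its commands and measures the depth below it, but the error in its position accumulates. It needs the map to locate itself, and its location to build the map.

Vakili, Mazo and Mohajerin Esfahani~\cite{source} posed this task as Bayesian estimation of Fourier coefficients and tested it on a planar robot. They derived the best affine estimator from the dynamic basis statistics (DBS) and optimized its open-loop input locally. They also found this estimator inconsistent on a single drifting trajectory, and restored consistency through independent restarts. A later fixed-point estimator improves on it in simulations~\cite{fixedpoint}. Related work provides planners for field mapping under uncertain localization~\cite{popovic}, a stochastic control formulation of simultaneous localization and mapping (SLAM)~\cite{gusija}, and Cram\'er--Rao bounds for localization in a known field~\cite{oleary}. These results leave open how well the best input and the best estimator can map a large region from one trajectory.

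Fundamental limits are known when the data are relative displacements along the edges of a given graph. The error is then an effective resistance, which grows logarithmically in the plane~\cite{barooah}; see~\cite{khosoussi,rosen} for pose graphs. Abbe et al.~\cite{abbe} prove a related impossibility theorem for planar phase synchronization, in analogy with the Mermin--Wagner theorem~\cite{mw}. In these models, places have labels and the measurement graph is supplied. A scalar sensor provides neither: the vehicle must discover recognizable places and steer back to them. Scenery reconstruction~\cite{lowe,gross} does treat unlabelled observations along a random path, but the cited results concern identifiability from an infinite uncontrolled path.

We treat the full nonlinear problem, with feedback and at arbitrary noise levels. To our knowledge, even the order of its sample complexity was not known.

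\medskip
\paragraph{\bf Contributions}
\begin{itemize}
\item \textbf{Optimal Bayesian error:} We bound the optimal error from both sides by explicit formulas (Theorem~\ref{thm:main}). They give the law $T=\Theta(N\log N)$ and, for small errors, its constant within a factor $1+4\sigma_w^2/U^2$ (Corollary~\ref{cor:length}).
\item \textbf{A converse for every feedback policy:} A slow deformation of the field is undetectable, even by a vehicle that chooses adaptively where to measure (Lemma~\ref{lem:warp}). Only the motion model carries information about it.
\item \textbf{Active learning without correspondences:} We construct a policy that finds its own landmarks and revisits them with an arbitrarily small relative overhead (Lemmas~\ref{lem:home}, \ref{lem:atlas} and~\ref{lem:sweep}). The revisits replace the restarts of~\cite{source}.
\end{itemize}

\medskip
\paragraph{\bf Organization}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} the main result. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:landmarks} constructs landmarks, and Section~\ref{sec:active} uses them to prove the upper bound. Each of the last four sections ends with its technical proofs.

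\medskip
\paragraph{\bf Notation}
We write $\Tor=(\R/L\Z)^2$ and $\|g\|^2=L^{-2}\int_\Tor g^2$. The closed disc with centre $x$ and radius $r$ is $B(x,r)$, and $|E|$ is the area of a set $E$. Logarithms are natural. Constants $c,C>0$ may depend on the fixed model parameters and on the number $\alpha$ of Theorem~\ref{thm:main}; other dependence is shown by subscripts. The symbols $o_P$ and $O_P$ denote orders in probability.

\section{Problem description}\label{sec:problem}
Consider the planar Wiener model
\begin{equation}\label{eq:model}
x_{t+1}=x_t+u_t+w_{t+1},\qquad y_t=h(x_t)+v_t,\qquad |u_t|\le U,
\end{equation}
where $x_t\in\R^2$, $w_t\sim\Nor(0,\sigma_w^2\eye)$, $v_t\sim\Nor(0,\sigma_v^2)$, and $U,\sigma_w,\sigma_v>0$ are known. The unknown field has period $L$ in both coordinates:
\begin{equation}\label{eq:field}
h(x)=\sum_{f\in(2\pi/L)\Z^2}\theta_f\,e^{\mathrm i\ip fx},\qquad \E|\theta_f|^2=(2\pi/L)^2S(f).
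\end{equation}
The coefficients are centred Gaussians, circular for $f\ne0$, and independent apart from the constraint $\theta_{-f}=\overline{\theta_f}$. The field, the initial state and all noise variables are independent.

The known spectral density $S\ge0$ is even, $\sqrt S$ is smooth with compact support, and $\int S=1$. Let $f_{\max}$ be the largest $|f|$ in its support. The number $N$ of unknown real parameters is of order $L^2$. The field is stationary, and its covariance is the periodization of the Schwartz function $\kappa(x)=\int S(f)e^{\mathrm i\ip fx}\,df$. In particular, $\E\|h\|^2\to1$ as $L\to\infty$.

\begin{remark}[\textbf{Modelling setting}]
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Large regions:} Equation~\eqref{eq:model} is the robot model of~\cite[Sec.~6]{source}, with a disc as the input set. We use both sines and cosines, and let the region grow while $S,U,\sigma_w,\sigma_v$ stay fixed.
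\item \textbf{Reference frame:} Translating the field and the trajectory together leaves the data unchanged. We therefore measure the error up to one global translation, which makes the law of $x_0$ irrelevant. Our lower bound also applies to the ordinary mean squared error, since that error is no smaller.
\end{enumerate}
\end{remark}

A \emph{policy} chooses $u_t$ from $y_0,\dots,y_t$ and independent randomization. An \emph{estimator} returns a function $\hat h$ after time $T$. Projection onto the basis in~\eqref{eq:field} turns it into an estimate of $\theta$ without increasing the loss.

\begin{problem}[\textbf{Optimal active learning}]
Determine, for large $L$,
\[
\Cost^\star(L,T)=\inf_{\text{policies, estimators}}\ \E\Big[\min_{c\in\Tor}\|\hat h(\cdot-c)-h\|^2\Big].
\]
\end{problem}

\section{Optimal Bayesian Error}\label{sec:main}
For $I>0$, define
\[
D(I)=\int S(f)\big(1-e^{-|f|^2/I}\big)\,df,\qquad
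\underline D(I)=\int S(f)\big(1-q(I/|f|^2)\big)\,df,
\]
where $q(s)=e^{-1/s}$ for $s\ge1$ and $q(s)=s/e$ for $s\le1$. Set $D(0)=\underline D(0)=1$. The function $q$ is a concave majorant of $e^{-1/s}$. Hence $\underline D\le D$ and $\underline D$ is convex. Both functions decrease continuously and strictly from $1$ to $0$, and they coincide for $I\ge f_{\max}^2$.

\begin{theorem}[\textbf{Optimal error of active learning}]\label{thm:main}
Let $L\to\infty$ with $T/(L^2\log L)\to\alpha\in[0,\infty)$, and put $\rho=U^2/\sigma_w^2$. For every $\sigma_v>0$,
\begin{equation}\label{eq:main}
\underline D\big(\pi\alpha(\rho+4)\big)\le\liminf\Cost^\star(L,T)\le\limsup\Cost^\star(L,T)\le D(\pi\alpha\rho).
\end{equation}
\end{theorem}

The quantity $D(I)$ is the error that remains when every patch of the field is known perfectly, but its location has a Gaussian error of covariance $I^{-1}\eye$. Its exponential term is the Debye--Waller factor of crystallography. At leading order, then, the whole trajectory is spent on placing the patches relative to one another. This explains why $\sigma_v$ does not appear.

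\begin{corollary}[\textbf{Optimal trajectory length}]\label{cor:length}
Fix $\mathcal E\in(0,1)$, and let $T^\star$ be the least $T$ with $\Cost^\star(L,T)\le\mathcal E$. Then $T^\star=\Theta(N\log N)$. If $\mathcal E<D(f_{\max}^2)$ and $I_{\mathcal E}$ solves $D(I_{\mathcal E})=\mathcal E$, then
\[
\frac{\sigma_w^2I_{\mathcal E}}{\pi(U^2+4\sigma_w^2)}\le\liminf\frac{T^\star}{L^2\log L}\le\limsup\frac{T^\star}{L^2\log L}\le\frac{\sigma_w^2I_{\mathcal E}}{\pi U^2}.
\]
Moreover, $\mathcal E I_{\mathcal E}\to\int|f|^2S(f)\,df$ as $\mathcal E\to0$.
\end{corollary}

For $U=20$ and $\sigma_w^2=0.01$, which are the magnitudes used in~\cite{source}, the two constants differ by a factor $1.0001$. Two comparisons show the roles of process noise and of the estimator class.

\begin{proposition}[\textbf{Baselines}]\label{prop:base}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\sigma_w=0$, then $T^\star=O(N)$.
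\item If $\sigma_w>0$, the error of the optimal affine estimator of~\cite{source} tends to $1$ as $L\to\infty$, uniformly over all lengths $T$ and all open-loop inputs.
\end{enumerate}
\end{proposition}

\begin{remark}[\textbf{Scope}]
We do not close the gap in~\eqref{eq:main}. The upper bound uses feedback, and we do not decide whether an open-loop input with a nonlinear estimator can match it. Our policy is designed for the asymptotic proof, and its lower-order costs are very large.
\end{remark}

\subsection{Technical Proofs}
Theorem~\ref{thm:main} combines Propositions~\ref{prop:lower} and~\ref{prop:upper}. For $\alpha=0$, the upper bound follows from $\hat h=0$.

\begin{proof}[Proof of Corollary~\ref{cor:length}]
The error $\Cost^\star$ is nonincreasing in $T$, and $N$ is of order $L^2$. The bounds follow by inverting $D$ and $\underline D$ in~\eqref{eq:main}. The last claim follows from $ID(I)\to\int|f|^2S$.
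\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
(i) Visit a regular $n\times n$ grid with $n=\lceil f_{\max}L\rceil$, and take $m$ readings at each point. This takes $O(mL^2)$ steps. There is no aliasing, so the discrete Fourier transform has error $N\sigma_v^2/(mn^2)\le C/m$.

(ii) Use the real basis $1,\sqrt2\cos\ip fx,\sqrt2\sin\ip fx$. By~\cite[Sec.~3]{source}, the optimal affine estimator has error covariance $(\Sigma_\theta^{-1}+\bar\Phi\mathrm R^{-1}\bar\Phi^{\mathsf T})^{-1}$. Here $\Sigma_\theta$ is the prior covariance, $\bar\Phi$ contains the means of the basis functions along the trajectory, and $\mathrm R\succeq\sigma_v^2\eye$. Since $|\E e^{\mathrm i\ip f{x_t}}|^2\le e^{-t\sigma_w^2|f|^2}$, a diagonal entry of $\bar\Phi\mathrm R^{-1}\bar\Phi^{\mathsf T}$ is at most $2\sigma_v^{-2}/(1-e^{-\sigma_w^2|f|^2})$. The corresponding entry of $\Sigma_\theta^{-1}$ is at least $cL^2$.

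Now use $(A^{-1})_{jj}\ge1/A_{jj}$ for $A\succ0$. Every mode outside a fixed neighbourhood of $f=0$ retains a fraction $1-o(1)$ of its prior variance. By orthogonality, $\E\|\hat h\|^2\to0$. The error therefore tends to $1$, even after translation.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We use a slowly varying translation, as in proofs that planar crystals lack positional order~\cite{fp}. Here the deformation must also respect the Gaussian prior and the adaptively chosen measurements. We may take $x_0$ uniform on $\Tor$ and, by conditioning on the randomization, the policy and estimator deterministic.

Put $r=e^{\sqrt{\log L}}$. Smoothing a function that is linear in $\log|x|$ gives a radial $\chi_0\colon\R^2\to[0,1]$, equal to $1$ on $B(0,r)$ and to $0$ outside $B(0,L/r)$, such that
\begin{equation}\label{eq:chi}
|\nabla^j\chi_0(x)|\le\frac C{(r+|x|)^j}\quad(j=1,2),\qquad\int|\nabla\chi_0|^2=\frac{2\pi+o(1)}{\log L}.
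\end{equation}
Fix $b\ge4$. Independently of the experiment, draw $a$ uniformly from $\Tor$, and draw $\tau$ from $\Nor(0,b^2\eye)$ conditioned on $|\tau|\le b^2$. Let $\chi$ be the periodization of $\chi_0(\cdot-a)$, and define
\[
\varphi(z)=z+\tau\chi(z),\qquad z_t=\varphi^{-1}(x_t).
\]
For large $L$, the map $\varphi$ is a diffeomorphism with Jacobian $J=1+\ip\tau{\nabla\chi}=1+O_b(1/r)$.

\begin{lemma}[\textbf{Undetectable deformation}]\label{lem:warp}
Let $T=O(L^2\log L)$. For any sequence of policies, there is a random field $g$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\int_\Tor(h\circ\varphi-g)^2=o_P(1)$.
\item The joint law of $(a,\tau,g)$ and the trajectory $(x_t,u_t,y_t)_t$ is within $o(1)$ in total variation of a law $\tilde\Prob$. Under $\tilde\Prob$, the field $g$ is a prior sample independent of $(a,\tau)$, the policy and dynamics are unchanged, and $y_t=g(z_t)+v_t$.
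\end{enumerate}
\end{lemma}

Under $\tilde\Prob$, we can reveal $g$ and the whole deformed path $(z_t)$ to the estimator. Only $\tau$ then remains unknown.

\begin{proposition}[\textbf{Converse}]\label{prop:lower}
Under the assumptions of Theorem~\ref{thm:main}, $\liminf\Cost^\star(L,T)\ge\underline D(\pi\alpha(\rho+4))$.
\end{proposition}

\subsection{Technical Proofs}
In this subsection, constants may also depend on $b$.

\begin{proof}[Proof of Lemma~\ref{lem:warp}]
\emph{Expansion.} Write $h=\phi*W$, where $W$ is periodic white noise and $\phi$ is the Schwartz function with Fourier transform $\hat\phi=2\pi\sqrt S$. Given $(a,\tau)$, the field $W'=\sqrt J\,W\circ\varphi$ is again periodic white noise, and
\[
h(\varphi(z))=\int_{\R^2}\phi\big(\varphi(z)-\varphi(z')\big)\sqrt{J(z')}\,W'(dz').
\]
Put $d=z-z'$. By Taylor's formula, the kernel equals
\[
\phi(d)+\sum_{j=1}^2\psi_j(d)\,\partial_j\chi(z')+R(z,z'),\qquad\psi_j(d)=d_j\ip\tau{\nabla\phi(d)}+\tfrac12\tau_j\phi(d).
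\]
Along the segment from $z'$ to $z$, the weight $r+\operatorname{dist}(\cdot,a)$ changes by a factor at most $1+|d|$. The rapid decay of $\phi$ and~\eqref{eq:chi} thus give
\[
|R(z,z')|\le C(1+|d|)^{-3}\big(r+\operatorname{dist}(z',a)\big)^{-2}.
\]
The associated operator on $L^2(\Tor)$ has Hilbert--Schmidt norm $\|R\|_{\rm HS}\le C/r$.

\emph{Construction of $g$.} A nonnegative function with bounded Hessian satisfies $|\nabla\hat\phi|^2\le C\hat\phi$. Hence $|\hat\psi_j|^2\le C\hat\phi$. Set $\lambda=1/\log L$, and let $k_j$ be the periodic kernel with Fourier multiplier $\hat\psi_j/(\hat\phi+\lambda)$. Then
\[
\lambda\int_\Tor k_j^2\le\frac C{L^2}\sum_f\frac{\lambda\hat\phi(f)}{(\hat\phi(f)+\lambda)^2}\longrightarrow0.
\]
Indeed, the summand is bounded, has fixed compact support and tends to zero pointwise. Its Lipschitz constant is $O(\log L)$, so the Riemann sum has error $o(1)$.

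Define
\[
AW'=\sum_jk_j*(\partial_j\chi\,W'),\qquad g=\phi*(W'+AW').
\]
By~\eqref{eq:chi}, $\|A\|_{\rm HS}^2=o(\lambda^{-1})/\log L=o(1)$. The projection of $W'+AW'$ onto the span of the basis has covariance $\eye+o(1)$ in Hilbert--Schmidt norm. The formula for Gaussian relative entropy and Pinsker's inequality show that the law of $g$, given $(a,\tau)$, is within $o(1)$ of the prior in total variation.

Since $\phi*k_j+\lambda k_j$ is the periodization of $\psi_j$, the mismatch is
\[
\Delta:=h\circ\varphi-g=(\lambda A+R)W'.
\]
Its conditional variance $V(z)$ satisfies $\int_\Tor V=o(\log^{-2}L)$, uniformly in $(a,\tau)$. This proves (i).

\emph{Adaptive measurements.} The function $\sqrt V$ is $C$-Lipschitz because $\E|\nabla\Delta|^2\le C$. With probability $1-o(1)$, the fields $h$ and $g$ are $L$-Lipschitz. A Gaussian union bound on a grid of mesh $L^{-3}$ therefore gives, with probability $1-o(1)$,
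\[
\Delta(z)^2\le CV(z)\log L+L^{-3}\qquad\text{for all }z.
\]
For fixed $\tau$, the quantity $V(\varphi^{-1}(x))$ depends only on $x-a$. Since $a$ is uniform and independent of the true path,
\[
\E\sum_{t\le T}V(z_t)\le\frac{2(T+1)}{L^2}\sup_{a,\tau}\int_\Tor V=o(1/\log L).
\]
Thus $\sum_t\Delta(z_t)^2=o_P(1)$.

Given $(W,a,\tau)$, replace the mean $h(x_t)$ of each reading by $g(z_t)$. The log-likelihood ratio of the new law to the true one is
\[
-\sum_t\big(2\Delta(z_t)v_t+\Delta(z_t)^2\big)/(2\sigma_v^2).
\]
Its martingale part has predictable variance $o_P(1)$, so the ratio tends to $1$ in probability. The two laws are therefore $o(1)$ apart. Replacing the conditional law of $g$ by the prior costs another $o(1)$ and gives $\tilde\Prob$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Removing the translation.} We select the translation with the exponential mechanism of~\cite{mt}. Draw $c$ from a grid of $O(L^4)$ points and mesh at most $1/L$, with weights
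\[
\exp\big(-\log^2L\;\|\hat h(\cdot-c)-h\|\big).
\]
Then $\|\hat h(\cdot-c)-h\|$ is within $o_P(1)$ of its minimum over $\Tor$. The support of $\chi$ occupies a fraction $O(r^{-2})$ of $\Tor$, so $\|h-g\|=O_P(1/r)$. Replacing $h$ by $g$ in the weights changes them by a factor $1+o_P(1)$. The resulting choice $c'$ can therefore be coupled to equal $c$ with probability $1-o(1)$.

Let $\|\cdot\|_a^2$ be the mean square over $B(a,r/2)$, and write $g_\tau=g(\cdot-\tau)$. On that disc $\varphi^{-1}(x)=x-\tau$, so $\|h-g_\tau\|_a=o_P(1)$. The point $a$ is independent of $(h,\hat h,c)$. Averaging over $a$, applying Jensen's inequality to $\min(\cdot,16)$, and using Lemma~\ref{lem:warp}, we see that the error is at least
\begin{equation}\label{eq:local}
\tilde\E\min\big(\|\hat h(\cdot-c')-g_\tau\|_a^2,\,16\big)-o(1).
\end{equation}
Reveal $a$, $g$, all readings, $z_0$ modulo $L$, and the increments of $(z_t)$. Given these data, $\hat h(\cdot-c')$ is independent of $\tau$.

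\emph{Information about $\tau$.} Write $\chi_t=\chi(z_t)$. Under $\tilde\Prob$, the likelihood of $\tau$ is proportional to
\[
\prod_{t\le T}\big(1+\ip\tau{\nabla\chi(z_t)}\big)\prod_{t<T}\exp\Big(-\frac{|z_{t+1}-z_t-u_t+\tau(\chi_{t+1}-\chi_t)|^2}{2\sigma_w^2}\Big).
\]
Its logarithm is an affine function of $\tau$, minus $\frac12\tau^{\mathsf T}\mathsf H\tau$, plus $O(\Inf/r)$. Here $0\preceq\mathsf H\preceq\Inf\,\eye$, with
\[
\Inf=\sigma_w^{-2}\sum_{t<T}(\chi_{t+1}-\chi_t)^2+\sum_{t\le T}|\nabla\chi(z_t)|^2.
\]
Let $\tilde\chi=\chi\circ\varphi^{-1}$, so that $\nabla\tilde\chi=(\nabla\chi/J)\circ\varphi^{-1}$. By Jensen's inequality, radial symmetry and~\eqref{eq:chi}, every $d\in\R^2$ satisfies
\[
\int_\Tor\big(\tilde\chi(x+d)-\tilde\chi(x)\big)^2dx\le\int_\Tor\ip d{\nabla\tilde\chi}^2=\frac{(\pi+o(1))|d|^2}{\log L}.
\]
Average over $a$ under the true law, and use $\E|u_t+w_{t+1}|^2\le U^2+2\sigma_w^2$. This gives
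\begin{equation}\label{eq:info}
\E\,\Inf\le\pi\alpha(\rho+2)+2\pi\alpha+o(1)=\pi\alpha(\rho+4)+o(1).
\end{equation}
In particular, $\Inf=O_P(1)$ under both laws. The posterior of $\tau$ is therefore within $o_P(1)$, in total variation, of a Gaussian law $\nu$ with precision $\mathsf H+b^{-2}\eye$, conditioned on $B(0,b^2)$.

\emph{Removing the conditioning.} Let $\epsilon_b$ denote quantities that vanish as $b\to\infty$. The prior gives mass $1-\epsilon_b$ to $B(0,b^2/2)$. By Markov's inequality, with probability $1-\epsilon_b-o(1)$,
\[
\nu(B(0,b^2))\le2\nu(B(0,b^2/2)).
\]
Let $\Phi$ be the standard normal distribution function. For a Gaussian law with covariance at most $b^2\eye$, the isoperimetric inequality~\cite{ledoux} says that the $s$-neighbourhood of a set of mass $\Phi(t)$ has mass at least $\Phi(t+s/b)$. Writing $\nu(B(0,b^2/2))=\Phi(t)$, we get $\Phi(t+b/2)\le2\Phi(t)$. The ratio $\Phi(t+b/2)/\Phi(t)$ decreases in $t$ and exceeds $2$ at $t=-1$. Hence $t>-1$ and $\nu(B(0,b^2))\ge\Phi(b/2-1)$. The conditioning changes $\nu$ by only $\epsilon_b$.

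\emph{Posterior error.} The mean of $g_\tau g_{\tau'}$ over $B(a,r/2)$ is $\kappa(\tau-\tau')+o_P(1)$, uniformly for $|\tau|,|\tau'|\le b^2$. Indeed, its variance is $O(r^{-2})$ for fixed $\tau,\tau'$, and its Lipschitz constant is $O_P(1)$.

With probability $1-o(1)$, all $g_\tau$ thus lie in the ball $\|\cdot\|_a\le2$. Projecting the estimate onto this ball gives an untruncated loss no larger than the truncated loss in~\eqref{eq:local}. That loss has conditional mean at least the posterior variance of $g_\tau$. For independent $\tau,\tau'\sim\nu$, this variance is, up to $\epsilon_b+o_P(1)$,
\[
1-\E\,\kappa(\tau-\tau')=\int S(f)\big(1-e^{-f^{\mathsf T}(\mathsf H+b^{-2}\eye)^{-1}f}\big)\,df\ge\underline D(\Inf+b^{-2}).
\]
The last expression is bounded, so we may take its expectation under the true law at a cost $o(1)$. Apply Jensen's inequality and~\eqref{eq:info}. Finally let $L\to\infty$ and then $b\to\infty$.
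\end{proof}

\section{Landmarks}\label{sec:landmarks}
A Gaussian field has rare high peaks, which stand out at any fixed level of measurement noise. This section shows that the vehicle can return to such a peak faster than it drifts away.

Fix $\delta=10^{-4}$ and a small $\eps>0$. Lemma~\ref{lem:terrain} will fix a large constant $C_0$ and a small $\eta=\eta(\eps)>0$. At a \emph{scale} $\ell\le L$, put
\[
M=\sqrt{3.8\log\ell},\qquad H_i=\{x:h(x)\ge(1-i\eta)M\},\quad i=1,\dots,5.
\]
All statements in this section hold for $\ell$ large enough in terms of the constants already chosen, uniformly in $L\ge\ell$. The symbol $o(1)$ refers to $\ell\to\infty$. \emph{With overwhelming probability} (w.o.p.) means with probability $1-O(\ell^{-A})$ for every $A$. For example, for fixed $c>0$, all partial sums of $n$ process noise terms are w.o.p.\ at most $\ell^c\sqrt n$.

\begin{definition}[\textbf{Landmark}]
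A point $p$ is \emph{regular} if
\[
|h(x)|\le C_0M(1+|x-p|)\ \text{ for all }x,\qquad\int_{B(p,M)}h^2\le C_0M^2.
\]
A regular point $p\in H_3$ is a \emph{$d$-landmark} if $H_5\cap B(p,\ell^{0.51})\subset B(p,d)$. A \emph{landmark} is a $C_0$-landmark.
\end{definition}

\begin{lemma}[\textbf{Existence of landmarks}]\label{lem:terrain}
The constants $C_0$ and $\eta$ can be chosen so that the following holds for every fixed $a$. With probability at least $1-\ell^{-0.85}$, the disc $B(a,\ell^{0.95})$ meets $H_1$, and every point of $H_3\cap B(a,\ell^{0.95}\log\ell)$ is a landmark. With probability $1-o(1)$, all these points are $\eps$-landmarks.
\end{lemma}

For $i\in\{2,4\}$, an \emph{$i$-alarm} occurs when $n_0$ consecutive readings of a routine are at least $(1-i\eta)M$. Choose the constant $n_0=n_0(\eta)$ so that $\Prob(v_t\ge\eta M)^{n_0}\le\ell^{-30}$. An alarm is \emph{false} if none of its $n_0$ positions lies in $H_{i+1}$. This has probability at most $\ell^{-30}$ per step. The next two lemmas are conditional on $h$ and on the past.

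\begin{lemma}[\textbf{Probe}]\label{lem:probe}
There is a constant $C_1$ with the following property. For every $\Lambda\ge1$, there is $r_0$ such that for $r\ge r_0$ and $i\in\{2,4\}$ there is a feedback routine, called a probe of radius $r$, which satisfies:
\begin{enumerate}[label=(\roman*)]
\item Its duration is deterministic and at most $C_1r$, and its inputs sum to zero.
\item If started within distance $r$ of a regular point of $H_{i-1}$, it raises an $i$-alarm with probability at least $\Lambda/r$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Homing}]\label{lem:home}
There is a routine $\Home_i(R)$ that stops at its first $i$-alarm, lasts at most $R^2$ steps, and keeps the partial sums of its inputs below $CR$. Start it at distance $d_0$ from a regular point $p\in H_{i-1}$.
\begin{enumerate}[label=(\roman*)]
\item Its expected duration is at most $\eps d_0^2+C_\eps$. It raises no alarm with probability at most $C_\eps((d_0+1)/R)^{30/\delta^2}$.
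\item Suppose that $i=4$, that $\ell^{0.5}\le R\le\ell^{0.505}$ and $d_0\le3R\ell^{-\delta^2}$, and that $p$ is a $d$-landmark with $d\le C_0$. Then the final position $p+\zeta$ satisfies
\[
\Prob(|\zeta|>\ell^{0.01})\le\ell^{-10},\qquad\E|\zeta|^{3/2}\le d^{3/2}+o(1).
\]
\end{enumerate}
\end{lemma}

A journey of $n$ steps causes a drift $d_0$ of order $\sqrt n$. By part (i), correcting it costs only a fraction $O(\eps)$ of a long journey.

\subsection{Technical Proofs}
We use Gaussian concentration~\cite{ledoux}: an $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$. This applies to the supremum of a centred Gaussian field whose variances are at most $s^2$.

\begin{proof}[Proof of Lemma~\ref{lem:terrain}]
\emph{Existence.} A lattice of spacing $\log\ell$ has $\ell^{1.9-o(1)}$ points in $B(a,\ell^{0.95})$. Since $\kappa$ decays rapidly, the covariance matrix of $h$ at these points is within $O(\log^{-3}\ell)$ of the identity in operator norm. The values can therefore be written as $1-o(1)$ times independent standard normals, plus remainders of variance $O(\log^{-3}\ell)$. All remainders are w.o.p.\ below $1$ in modulus. Each normal exceeds $(1-\eta/2)M$ with probability $\ell^{-1.9(1-\eta/2)^2-o(1)}$, so w.o.p.\ one of them does.

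\emph{Regularity.} Concentration on unit squares and a union bound give $|h(x)|\le C\sqrt{\log(\ell+|x-a|)}$ for all $x$, except with probability $\ell^{-1}$. The $L^2$ norm of $h$ on a disc of radius $2M$ has mean at most $CM$. It is a $C$-Lipschitz function of the standardized coefficients because $S$ is bounded. A union bound over discs with integer centres in $B(a,\ell)$ gives the second regularity condition, except with probability $\ell^{-1}$, if $C_0$ is large.

\emph{Isolation.} Let $\kappa_d=\sup_{|x|\ge d}|\kappa(x)|$. Then $\kappa_d<1$ for $d>0$, and $\kappa_d\to0$ as $d\to\infty$. Apply concentration to $h(x)+h(x')$. Two given unit squares contain points $x,x'\in H_5$ with $d\le|x-x'|\le\ell^{0.51}$ with probability at most
\[
\ell^{-3.8(1-5\eta)^2/(1+\kappa_d)+o(1)}.
\]
For distances in $[C_0,\ell^{0.51}]$ there are $\ell^{2.92+o(1)}$ relevant pairs of squares. For large $C_0$ and small $\eta$, their total probability is at most $\ell^{-0.86}$. For distances in $[\eps,C_0]$ there are $\ell^{1.9+o(1)}$ pairs. Their total probability is $o(1)$ once $2(1-5\eta)^2>1+\kappa_\eps$.
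\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $p$ be the regular point and fix $R\ge1$. The constants $c,C$ below do not depend on $R$.

\emph{A peak is visible on a large set.} The function $h(p+\cdot)/M$ belongs to the family of functions $g$ with spectrum in $B(0,f_{\max})$, $|g(x)|\le C_0(1+|x|)$ and $g(0)\ge1/2$. Each member equals its convolution with one fixed Schwartz kernel. The family therefore has locally bounded gradients and is compact for locally uniform convergence. Its members are real analytic, hence nonzero almost everywhere. By compactness, there is $\mu=\mu(R)>0$ such that
\[
E=\{x\in B(p,R):|h(x)|\ge2\mu M\}\quad\text{satisfies}\quad|E|\ge R^2.
\]
The gradient bound also gives a disc $B_*$ around $p$, of radius $c\eta$, on which $h\ge h(p)-\eta M/2$. By regularity, the set $V=\{x\in B(p,M):|h(x)|\ge\mu M/2\}$ has area at most $4C_0/\mu^2$.

\emph{The walk with drift.} Consider the walk with steps $(U,0)+w_t$. Its first coordinate has a bounded Green density. From any starting point, it therefore visits $B(p,R)$ at most $CR$ times in expectation. Its planar Green density tends to zero at infinity: the terms with $t>t_0$ sum to at most $C/\sqrt{t_0}$, and each earlier term vanishes at infinity. The same holds for the opposite drift. Since $|V|$ is bounded, there is $R'=R'(R)\ge R$ such that the walk with opposite drift, started in $B(p,R)$, hits $V\setminus B(p,R')$ with probability at most $1/4$.

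\emph{Epochs.} An epoch consists of $n$ steps with input $(U,0)$ and a pause of $n$ steps with input zero. The pause is inserted after the first reading with $|y|\ge\mu M$, or at the end if there is none. By recurrence of the planar Gaussian walk, we can choose the constant $n$ so large that a pause begun anywhere in $B(p,R')$ spends $n_0$ consecutive steps in $B_*$ with probability at least $1/2$. For large $\ell$ we have $2nU\le M$. Also, with probability at least $1/2$, all measurement errors in the epoch are below $\min(\mu,\eta)M/2$ in modulus.

For the walk without the pause, let $Z$ count the times $1\le t\le n$ at which it is in $E$, having so far stayed in $B(p,2nU)$ and avoided $V\setminus B(p,R')$. Reversing time from each such $t$ gives, for large $n$,
\[
\int\E_x[Z]\,dx\ge n|E|/2.
\]
By the Markov property, $\E_x[Z]\le CR\,\Prob_x(Z\ge1)$. If $Z\ge1$ and the measurement errors are small, the pause begins at a point of $V$, no later than the counted visit. It thus begins in $B(p,R')$. With the same small errors, $n_0$ steps in $B_*$ raise an alarm. Hence
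\begin{equation}\label{eq:section}
\int_{B(p,2nU)}\Prob_x(\text{alarm during the epoch})\,dx\ge cnR.
\end{equation}

\emph{The probe.} Move by a uniform vector in $[-4r,4r]^2$, using $\lceil6r/U\rceil$ steps. Run $\lfloor r/(nU)\rfloor$ epochs. Then cancel the total input in $\lceil7r/U\rceil$ steps. This gives (i).

Wherever the pauses occur, the starting points of the epochs form a random walk with steps $\Nor((nU,0),2n\sigma_w^2\eye)$. For large $r$, each starting point has density at least $c/r^2$ on $B(p,2nU)$. Let $Z'$ count the epochs that start in this disc and raise an alarm. By~\eqref{eq:section}, $\E Z'\ge cR/r$. From any starting point, this walk visits the disc at most $C$ times in expectation, so $\E[Z'\mid Z'\ge1]\le C$. Thus $\Prob(Z'\ge1)\ge cR/r$. Choosing $R$ large proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:home}]
Put $A=30/\delta^2$ and $\lambda=2(A+1)\log2$. Take $\Lambda$ large and $r_0\ge\Lambda$ in Lemma~\ref{lem:probe}. Stage $j$ consists of $\lceil\lambda r_j/\Lambda\rceil$ probes of radius $r_j=2^jr_0$. The routine runs the stages with $r_j\le R$ in order. Stage $j$ lasts at most $\gamma r_j^2$ steps, where $\gamma=2C_1\lambda/\Lambda$ can be made arbitrarily small.

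(i) Let $j_0$ be the first index with $r_{j_0}\ge2d_0$. Let $m_j$ be the largest norm of a partial sum of the process noise within stage $j$. These variables are independent, and $\E e^{4\lambda m_j/r_j}\le2$ if $\gamma$ is small. Call a stage $j\ge j_0$ \emph{centred} if $\sum_{j'\le j}m_{j'}\le r_j/2$. All probes of a centred stage start within $r_j$ of $p$.

Among the $n$ stages $j_0,\dots,j_0+n-1$, the number that are not centred is at most
\[
X=4\sum_{j<j_0+n}m_j/r_{\max(j,j_0)}.
\]
Independence gives $\E e^{\lambda X}\le2^{n+1}$, where Jensen's inequality is used for $j<j_0$. For any fixed set of $k$ stages, the probability that all their probes start within range and raise no alarm is at most $e^{-\lambda k}$. Splitting according to whether $X\ge n/2$, we get
\[
\Prob(\text{no alarm before stage }j_0+n)\le(2^{n+1}+2^n)e^{-\lambda n/2}=3\cdot2^{-An}.
\]
Since $r_{j_0}\le\max(r_0,4d_0)$, this proves the probability bound. It also bounds the expected duration by $C\gamma r_{j_0}^2\le\eps d_0^2+C_\eps$.

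(ii) Outside an event of probability at most $\ell^{-20}$, an alarm occurs, it is not false, and the vehicle stays in $B(p,\ell^{0.51})$. One of the last $n_0$ positions then lies in $H_5\cap B(p,d)$. All steps are w.o.p.\ shorter than $\log\ell$, which gives the first claim. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1)$ to $\E|\zeta|^{3/2}$.

Outside that event, $|\zeta|>d$ requires a visit to $B(p,d)$ followed, within $n_0$ steps, by a measurement error above $\eta M$. The inputs are bounded and the process noise is Gaussian. Hence, after any visit to $B(p,C_0)$, the next $n_0$ positions lie in the disc $B_*$ of the previous proof, and raise an alarm, with probability at least $c_\eps$. The expected number of such visits is therefore at most $C_\eps$. The event $|\zeta|>d$ thus contributes at most $C_\eps\Prob(v_t\ge\eta M)+o(1)=o(1)$ to the moment.
\end{proof}

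\section{Active Learning}\label{sec:active}
Assume $\alpha>0$. The policy first builds an atlas of landmarks, at cost $O(L^2)$. It then measures their relative positions along straight passes, which takes almost all the time. Finally it learns the field around each landmark, at cost $o(L^2\log L)$.

We choose $\eps$ small, then a constant $\ell_*$ large, and then let $L\to\infty$. A quantity is \emph{negligible} if it tends to zero in probability when $L\to\infty$, then $\ell_*\to\infty$, and then $\eps\to0$.

\subsection{Atlas and navigation}
Define scales downward from $\ell_K=L$ by $\ell_{k-1}=\ell_k/\lceil\ell_k^\delta\rceil$, stopping at the last value $\ell_0\ge\ell_*$. Put $\ell_{K+1}=L\lceil L^\delta\rceil$. Then
\[
\ell_0\le\ell_*^2,\qquad\ell_{k-1}\le\ell_k^{1-\delta},\qquad\ell_{k+1}\le C\ell_k^{1/(1-\delta)}.
\]
For large $\ell_*$, a sum of a fixed nonzero power of the scales is at most twice its largest term.

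Divide $\Tor$ into nested square \emph{$k$-cells} of side $\ell_k$. The single $K$-cell is the \emph{root}. A cell $Q$ has centre $c_Q$, and $Q^{(j)}$ is the $j$-cell containing it (the root if $j\ge K$).

The atlas assigns to each cell a known \emph{shift} $s_Q$, a known \emph{chart position} $z_Q$, and an unknown \emph{offset} $o_Q$. For a $k$-cell $Q$ with parent $P$, these will always satisfy
\begin{equation}\label{eq:atlas}
|s_Q-s_P|\le2\ell_k^{1/2},\qquad|z_Q-c_Q-s_Q|\le\ell_k^{0.96},\qquad|o_Q-o_P|\le\ell_k^{1/3}.
\end{equation}
The cell is \emph{charted} if $p_Q=z_Q+o_Q$ is a landmark at scale $\ell_k$. It is \emph{clean} if, for every $j\ge k$, all $j$-cells in $Q^{(j+2)}$ are charted. We extend the atlas periodically and use the copies met along the route.

Let $\bar x_t=\sum_{t'<t}u_{t'}$ be the dead-reckoned position and $e_t=x_t-\bar x_t$ the drift. The increments of $e_t$ are the process noise terms.

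\begin{definition}[\textbf{Fix and sweep}]
A \emph{fix} $F$ at a $k$-cell $Q$, with aim $\beta\in\R^2$, steers $\bar x$ to $z_Q-\beta$ at full speed and then runs $\Home_4(R_k)$ at scale $\ell_k$. At its final time $t$, it has a known \emph{correction} $\beta_F=z_Q-\bar x_t$ and an unknown \emph{error} $\zeta_F=x_t-p_Q$. Thus
\begin{equation}\label{eq:fix}
\beta_F=e_t-o_Q-\zeta_F.
\end{equation}
The fix \emph{succeeds} if $|\zeta_F|\le\ell_k^{0.01}$.

A \emph{sweep} with base level $b$ and $m$ laps follows these rules.
\begin{enumerate}[label=(\roman*)]
\item It takes the rows (or the columns) of $b$-cells in order and circles each one $m$ times, making a fix at every cell. The travel to such a fix is slowed, if necessary, to last at least $\lfloor\ell_b/U\rfloor$ steps. The fix may be followed by a \emph{job}, which is a routine of at most $\ell_b^{1.003}$ steps whose inputs sum to zero.
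\item Number these visits $i=0,1,\dots$. Before visit $i$, at cell $Q$, it makes a fix at $Q^{(k)}$ for each $k\in(b,K]$ such that $i\ell_b$ is a multiple of $\ell_{k+1}$, in decreasing order of $k$. These fixes and the ensuing base fix form a \emph{descent}.
\item The radii are $R_b=\ell_b^{0.503}$ and $R_k=\ell_k^{0.505}$ for $k>b$. The \emph{reference} $F^-$ of a level-$k$ fix $F$ is the latest earlier fix of level at least $k$. The aim of $F$ is the correction of the immediately preceding fix, projected onto $B(\beta_{F^-},R_k')$, where $R_k'=R_k\ell_k^{-\delta^2}$.
\end{enumerate}
\end{definition}

Using the latest correction makes the searches short. The projection prevents a failure at a low level from misleading a higher one.

\medskip
\paragraph{\bf The root}
Run $\Home_2(L^{0.95}\sqrt{\log L})$ at scale $L$, and let $z_{\rm root}$ be the final value of $\bar x$. If the final position is within $L^{0.01}$ of a landmark $p$, set $o_{\rm root}=p-z_{\rm root}$. This then counts as a successful root fix with correction zero. Otherwise set $o_{\rm root}=0$ and count it as a failed root fix. Finally, draw $s_{\rm root}$ uniformly from $\Tor$.

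\medskip
\paragraph{\bf Lower levels}
For $k=K-1,\dots,0$, build level $k$ using one-lap sweeps with base $k+1$. In each sweep, every parent $P$ performs one job for one of its children. A child $Q$ is treated as follows, with probes and homing at scale $\ell_k$. Each job ends by cancelling its total input.
\begin{enumerate}[label=(\alph*)]
\item Draw $s_Q-s_P$ uniformly from $[-\ell_k^{1/2},\ell_k^{1/2}]^2$.
\item In each of $\lceil\ell_k^{0.96}\rceil$ jobs, move by $c_Q+s_Q-z_P$ and run a probe of radius $2\ell_k^{0.95}$. At the first $2$-alarm in these probes, record the sum $d_Q$ of the inputs of the current job.
\item In each of $\lceil\ell_k^{1/2}\rceil$ further jobs, move by $d_Q$, run $\Home_4(\ell_k^{0.501})$, and record the sum of the inputs of the job. Let $z_Q$ be $z_P$ plus the average of these records.
\end{enumerate}
If (b) gives no alarm, or if $z_Q$ violates~\eqref{eq:atlas}, use $z_Q=c_Q+s_Q$ instead. For the analysis, let $p$ be the last position of the alarm in (b) that lies in $H_3$. Set $o_Q=p-z_Q$ if $p$ exists and this value satisfies~\eqref{eq:atlas}. Otherwise set $o_Q=o_P$.

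In the analysis, we \emph{abandon} a run as soon as a root fix fails. The bounds on cells, fixes and durations below are restricted to runs that have not yet been abandoned.

\begin{lemma}[\textbf{Reliability of the atlas}]\label{lem:atlas}
The policy of this section is abandoned with probability $o(1)$ as $L\to\infty$. A given $k$-cell fails to be clean with probability at most $\ell_k^{-0.84}$, and a given level-$k$ fix in a sweep fails with probability at most $2\ell_k^{-0.84}$. For a $0$-cell $Q$, the probability that $p_Q$ is not an $\eps$-landmark tends to zero as $\ell_*\to\infty$.
\end{lemma}

\begin{lemma}[\textbf{Accuracy and cost of a sweep}]\label{lem:sweep}
Every level-$0$ fix satisfies $\E|\zeta_F|^{3/2}\le2\eps^{3/2}$. A sweep with base $b$, $m$ laps and jobs of at most $t_{\rm job}$ steps has expected duration at most
\[
(1+C\eps)\,m\,(L/\ell_b)^2\,(\ell_b/U+t_{\rm job})+CL^{1.01}.
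\]
The atlas is built in expected time $O(L^2)$.
\end{lemma}

\subsection{Calibration and estimation}
Put $n=L/\ell_0$ and $\nu=\lfloor\ell_0/U\rfloor$. Let $m$ be the largest integer with $2(m+1)n^2\nu\le(1-\sqrt\eps)T$; it is of order $\log L$. Run one row sweep and one column sweep with base $0$, $m+1$ laps and no jobs.

Identify the $0$-cells with $(\Z/n\Z)^2$. In each row, form the first $mn$ differences $\beta_F-\beta_{F'}$, where $F'$ is the base fix following the base fix $F$. Let $Y_1(Q)$ be the average of the $m$ differences that start at $Q$. Define $Y_2$ in the same way from the columns. With forward differences $\partial_1,\partial_2$ and Laplacian $\mathcal L=\partial_1^*\partial_1+\partial_2^*\partial_2$, the usual least-squares estimate of the offsets~\cite{barooah} is
\[
\hat o=\mathcal L^\dagger(\partial_1^*Y_1+\partial_2^*Y_2).
\]

\begin{lemma}[\textbf{Calibration}]\label{lem:calib}
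Let $\bar o$ be the mean offset of the $0$-cells. There are vectors $\xi_Q\sim\Nor(0,\varsigma^2\eye)$, independent of $h$ and of the atlas, with
\[
\varsigma^2=\frac{1+O(\sqrt\eps)}{\pi\alpha\rho},
\]
such that $\hat o_Q-(o_Q-\bar o)-\xi_Q$ is negligible for a uniformly chosen $0$-cell $Q$.
\end{lemma}

Next run a sweep with base $0$ and $m'=\lceil\sqrt{\log L}\rceil$ laps. Each job applies an input $u$ uniform on $B(0,U)$, takes a reading $y$, and applies $-u$. Let $\tilde h$ be the convolution of $h$ with $\Nor(0,(\pi\alpha\rho)^{-1}\eye)$, and put
\[
\Gamma(x)=\sup_{x'}\frac{|h(x')|}{1+|x'-x|}.
\]
This stationary field has all moments bounded uniformly in $L$.

We invert the Gaussian DBS mean of~\cite[Sec.~4]{source}. For $|a|\le\ell_0$, the proof below constructs a weight $\omega_a$, bounded uniformly in $a$ and $L$, such that
\begin{equation}\label{eq:weights}
\big|\E_{u,w}[\omega_a(u)h(x+u+w)]-\tilde h(x+a)\big|\le\eps\,\Gamma(x+a)
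\end{equation}
for all $x$ and all fields of the form~\eqref{eq:field}. Let $\hat h_Q(a)$ be the average of $\omega_a(u)y$ over the $m'$ jobs at $Q$.

A \emph{core point} of $\Tor$ is one at distance at least $\ell_k^{2/3}$ from the boundaries of the $k$-cells, for every $k<K$. Fix a clipping level $\bar h$. For each core point $z$, with $0$-cell $Q$, set
\begin{equation}\label{eq:estimator}
\hat h(z+s_Q+\hat o_Q)=\hat h_Q(z+s_Q-z_Q),\quad\text{clipped to }[-\bar h,\bar h].
\end{equation}
Set $\hat h=0$ at points that receive no value or several values. If the policy has not finished by time $T$, return $\hat h=0$.

\begin{proposition}[\textbf{Achievability}]\label{prop:upper}
For suitable $\bar h,\eps,\ell_*$, the limit superior of the error of this policy and estimator exceeds $D(\pi\alpha\rho)$ by an arbitrarily small amount.
\end{proposition}

\subsection{Technical Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:atlas}]
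\emph{Deterministic bounds.} Let $F$ be a level-$k$ fix at $Q$. By the schedule, its reference is either at the parent of $Q$ or at a $k$-cell in $Q^{(k+2)}$. By~\eqref{eq:atlas}, the two offsets differ by at most $C\ell_{k+1}^{1/3}$.

The projection and the input bound for homing give $|\beta_F-\beta_{F^-}|\le CR_k$. At most $\ell_{j+2}/\ell_j$ fixes of level $j$ occur between consecutive fixes of level $j+1$. Until the next fix of level at least $k$, all corrections after $F$ therefore stay within
\begin{equation}\label{eq:wander}
C\sum_{j<k}R_j\,\ell_{j+2}/\ell_j\le\ell_k^{0.506}
\end{equation}
of $\beta_F$. Together with~\eqref{eq:atlas}, this shows that the travel in a descent from level $k$ takes $O(\ell_k)$ steps. Travel between neighbouring base cells of a row, with no descent, takes $\ell_b/U+O(\ell_b^{0.96})$ steps.

We claim that the time from the end of $F^-$ to the start of homing in $F$ is at most
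\begin{equation}\label{eq:elapsed}
R_k^2\,\ell_k^{-3\delta^2}.
\end{equation}
For $k=b$, this time is at most $\ell_b^{1.003}+C\ell_{b+1}$, whereas $R_b^2=\ell_b^{1.006}$. For $k>b$, count the intervening fixes and give every homing its maximal duration. The time is at most
\[
C\ell_{k+1}\Big(\ell_b^{0.006}+\sum_{b<j<k}\frac{\ell_j^{1.01}}{\ell_{j+1}}\Big)\le C\ell_k^{1/(1-\delta)+1.01(1-\delta)-1}\le C\ell_k^{1.01-98\delta^2}.
\]
This proves~\eqref{eq:elapsed}. The bound also covers the first root fix of a sweep, because the base levels of successive sweeps do not increase.

\emph{Success passes along references.} Suppose that $F^-$ succeeded and $Q$ is charted. Let $\beta^*=e_t-o_Q$, where $t$ is the time at which the travel of $F$ starts. By~\eqref{eq:fix} and~\eqref{eq:elapsed}, w.o.p.\ $\beta^*\in B(\beta_{F^-},R_k')$. If $\beta$ is the aim, homing starts at
\begin{equation}\label{eq:miss}
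p_Q+(\beta^*-\beta)+(\text{process noise during the travel}).
\end{equation}
This point is w.o.p.\ within $3R_k'$ of $p_Q$. By Lemma~\ref{lem:home}, the fix $F$ then fails with probability at most $2\ell_k^{-10}$.

The first root fix succeeds with probability $1-o(1)$, by Lemma~\ref{lem:terrain} at $a=x_0$ and Lemma~\ref{lem:home}(i). Here we use that the search stays in $B(x_0,L^{0.95}\log L)$ with probability $1-o(1)$. The policy has at most $L^2$ later root fixes, so abandonment has probability $o(1)$.

Follow the references of $F$ back to a root fix. This chain contains at most $\ell_{j+2}/\ell_j$ fixes of each level $j\in[k,K)$, and they lie in $Q^{(j+2)}$. A union bound gives
\begin{equation}\label{eq:chain}
\Prob(F\text{ fails and }Q\text{ is clean})\le\ell_k^{-9}.
\end{equation}

\emph{The searched locations are typical.} For a child $Q$ of $P$, put $a_Q=c_Q+s_Q+o_P$. We claim that, given $h$, the density of $a_Q$ on $\Tor$ is at most $2/L^2$. This claim concerns the unrestricted law.

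For children of the root, $a_Q$ is uniform because $s_{\rm root}$ is. On passing from level $k$ to level $k-1$, the vector $a_Q-c_Q$ receives two increments. The first is dependent and has size at most $\ell_k^{1/3}$. The second is independent and uniform on a square of half-side $\ell_{k-1}^{1/2}$. The sum can equal $x$ only if the original vector lies in the square of half-side $\ell_{k-1}^{1/2}+\ell_k^{1/3}$ around $x$. The density bound is therefore multiplied by at most $(1+\ell_k^{1/3}\ell_{k-1}^{-1/2})^2$. The product of these factors is at most $2$, which proves the claim.

By Fubini's theorem, Lemma~\ref{lem:terrain} applies at $a_Q$ with its failure probabilities doubled.

\emph{Charting a child.} Suppose that $P$ is clean and that the first conclusion of Lemma~\ref{lem:terrain} holds at $a_Q$. By~\eqref{eq:chain} and Lemmas~\ref{lem:probe} and~\ref{lem:home}, all of the following hold outside an event of probability $O(\ell_k^{-8})$.
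\begin{enumerate}[label=(\roman*)]
\item Every fix at $P$ that precedes a job for $Q$ succeeds.
\item All probes in (b) start within $\ell_k^{0.6}$ of $a_Q$ and stay in $B(a_Q,\ell_k^{0.95}\log\ell_k)$. Each has alarm probability at least $\ell_k^{-0.95}/2$, so one of them raises an alarm. The first alarm is not false, and its point $p$ is a landmark.
\item We have $|d_Q-(p-p_P)|\le\ell_k^{0.5001}$. Every homing in (c) starts within $2\ell_k^{0.5001}$ of $p$ and ends within $\ell_k^{0.01}$ of $p$.
\item Each record in (c) equals $p-p_P+O(\ell_{k+1}^{0.01})$, minus the process noise accumulated in that job up to the record. Together these noise terms form a random walk stopped after at most $\ell_k^{1.51}$ steps, so their sum is at most $\ell_k^{0.76}$.
\end{enumerate}
It follows that $|p-z_Q-o_P|\le C\ell_k^{0.26}$. Hence~\eqref{eq:atlas} holds and $p_Q=p$. We conclude that
\[
\Prob(P\text{ is clean and }Q\text{ is not charted})\le3\ell_k^{-0.85}.
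\]

If a $k$-cell $Q$ is not clean, take the largest $j$ for which $Q^{(j+2)}$ contains an uncharted $j$-cell. The parent of that cell is clean. Therefore
\[
\Prob(Q\text{ is not clean})\le\sum_{j=k}^{K-1}3(\ell_{j+2}/\ell_j)^2\,\ell_j^{-0.85}\le\ell_k^{-0.84}.
\]
Combining this with~\eqref{eq:chain} gives the bound for fixes. The claim about $\eps$-landmarks follows from the second conclusion of Lemma~\ref{lem:terrain} at $a_Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
\emph{Errors.} Suppose that a level-$k$ fix $F$ fails, where $k<K$. Let $j\in[k,K)$ be the largest level whose latest fix, up to and including $F$, failed. The latest fix of level $j+1$ succeeded, and it ended at most $\ell_{j+1}^{1.01}$ steps earlier. Compare the two fixes through~\eqref{eq:fix}, using~\eqref{eq:atlas} and~\eqref{eq:wander}. This bounds $|\zeta_F|$ by $2\ell_{j+1}^{0.506}$ plus the intervening process noise. Thus $|\zeta_F|\le\ell_j^{0.51}$, apart from a Gaussian tail whose contribution is smaller than any power of $1/\ell_j$. By Lemma~\ref{lem:atlas},
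\[
\E\big[|\zeta_F|^{3/2};\,F\text{ fails}\big]\le C\sum_{j\ge k}\ell_j^{0.765-0.84}\le\ell_k^{-0.07}.
\]
Consequently, every level-$k$ fix satisfies
\begin{equation}\label{eq:moment}
\E|\zeta_F|^{3/2}\le2\ell_k^{0.015}.
\end{equation}

At level $0$, the hypotheses of Lemma~\ref{lem:home}(ii) hold with $d=C_0$ except with probability $O(\ell_0^{-0.84})$. A successful fix on the exceptional event contributes $O(\ell_0^{0.015-0.84})$ to the moment. The hypotheses hold with $d=\eps$ except with a probability that vanishes as $\ell_*\to\infty$. This proves $\E|\zeta_F|^{3/2}\le2\eps^{3/2}$.

\emph{Duration.} The first root fix of a sweep costs at most $CL^{1.01}$. Let $F$ be any other fix, of level $k$, and let $F'$ be the fix immediately before it. Their offsets differ by at most $C\ell_{k+1}^{1/3}$.

Except with probability $O(\ell_k^{-0.84})$, the cell of $F$ is charted and $\beta^*\in B(\beta_{F^-},R_k')$. Projection onto this disc does not increase the distance to $\beta^*$. By~\eqref{eq:fix} and~\eqref{eq:miss}, homing then starts at distance at most
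\[
\min(|\zeta_{F'}|,2R_k')+C\ell_{k+1}^{1/3}+|\text{job noise}|+|\text{travel noise}|
\]
from the landmark. By~\eqref{eq:moment}, the first term has second moment at most $C(R_k')^{1/2}\ell_{k+1}^{0.015}\le\ell_k^{0.3}$. The exceptional event adds at most $CR_k^2\ell_k^{-0.84}$ to the expected duration. By Lemma~\ref{lem:home}(i), the expected homing time is thus at most $\ell_k^{0.7}$, plus $C\eps$ times the expected length of the preceding job and travel.

An ordinary base visit therefore costs at most $(1+C\eps)(\ell_b/U+t_{\rm job})$ in expectation. A descent from level $k$ adds $O(\ell_k)$ and occurs once in $\ell_{k+1}/\ell_b$ visits. A change of row adds $O(\ell_b)$. Since $\sum_k\ell_k/\ell_{k+1}\le\eps$ for large $\ell_*$, the stated bound follows.

The root search takes at most $L^{1.9}\log L$ steps. Building level $k$ uses at most $\ell_k^{0.961}$ sweeps, each of expected duration at most $CL^2\ell_{k+1}^{-0.99}$. The sum over $k$ is $O(L^2)$.
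\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calib}]
Call the first $\nu$ travel steps of each base fix \emph{nominal}, and all other steps of the two sweeps \emph{extra}. By Lemma~\ref{lem:sweep} and Markov's inequality,
\begin{equation}\label{eq:extra}
\Prob\big(\text{more than }\sqrt\eps\,mn^2\nu\text{ extra steps}\big)\le C\sqrt\eps+o(1).
\end{equation}
The blocks of nominal steps start at stopping times. Their noise sums are therefore independent $\Nor(0,\nu\sigma_w^2\eye)$ vectors, independent of $h$ and of the atlas.

Let $\bar\zeta_i(Q)$ be the average error of the first $m$ fixes at $Q$ in direction $i$. By~\eqref{eq:fix},
\[
Y_i=\partial_io+\partial_i\bar\zeta_i+\Sigma_i-W_i^{\rm nom}-W_i^{\rm ext}.
\]
The last two terms are the averaged nominal and extra noise sums. The term $\Sigma_i$ is supported on the $n$ edges that close the rows or columns. On each of them it is a difference of two fix errors divided by $m$.

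Let $g_i$ be the convolution kernel of $\mathcal L^\dagger\partial_i^*$. The standard estimate for the discrete torus~\cite[Fact~4.1]{abbe} is
\[
G_n:=\sum_{i,Q}g_i(Q)^2=n^{-2}\operatorname{tr}\mathcal L^\dagger=\frac{\log n}{2\pi}+O(1).
\]
We apply these kernels to each part of $Y_i$.
\begin{enumerate}[label=(\roman*)]
\item The terms $\partial_io$ give $o-\bar o$.
\item The nominal noise gives Gaussian vectors $\xi_Q$, with
\[
\varsigma^2=\frac{\nu\sigma_w^2G_n}m=(1+O(\sqrt\eps))\frac{\sigma_w^2L^2\log L}{\pi U^2T}.
\]
\item The extra noise enters with predictable weights $g_i(Q-Q')/m$, where $Q'$ labels the current edge. Stop the sum after the number of steps in~\eqref{eq:extra}. Its second moment, averaged over $Q$, is then at most
\[
2\sigma_w^2\cdot\sqrt\eps\,mn^2\nu\cdot\frac{G_n}{m^2n^2}=2\sqrt\eps\,\varsigma^2.
\]
\item Domelevo and Petermichl~\cite[Thm.~1]{dp} proved that $\mathcal L^\dagger\partial_i^*\partial_i$ has norm at most $\max(p-1,1/(p-1))$ on $L^p((\Z/n\Z)^2)$, for $1<p<\infty$ and every $n\ge2$. Take $p=3/2$. By Lemma~\ref{lem:sweep}, the contribution of $\partial_i\bar\zeta_i$ at a uniform cell has $3/2$-moment at most $C\eps^{3/2}$. This step needs neither independence nor unbiasedness of the fix errors.
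\item By the Cauchy--Schwarz inequality, $\sum_Q|g_i(Q)|\le n\sqrt{G_n}$. The contribution of $\Sigma_i$ at a uniform cell therefore has mean modulus at most $C\sqrt{G_n}/m=o(1)$.
\end{enumerate}
The last three contributions are negligible, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Time.} By Lemma~\ref{lem:sweep}, the atlas and the last sweep take $o_P(T)$ steps. By~\eqref{eq:extra} and the choice of $m$, the policy finishes by time $T$ except with probability $C\sqrt\eps+o(1)$.

\emph{The weights.} The expectation in~\eqref{eq:weights} applies to $h$ the Fourier multiplier $\E_u[\omega_a(u)e^{\mathrm i\ip fu}]\,e^{-\sigma_w^2|f|^2/2}$. We want its first factor to approximate
\[
\exp\Big(\mathrm i\ip fa+\tfrac12\big(\sigma_w^2-(\pi\alpha\rho)^{-1}\big)|f|^2\Big).
\]
The Taylor polynomials of this function are real polynomials in $\mathrm if$. They converge in $C^4$ on compact sets, uniformly for $|a|\le\ell_*^2$. Each such polynomial is in turn a $C^4$ limit of Fourier transforms of real combinations of derivatives of a narrow mollifier supported in $B(0,U)$.

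Multiply the remaining multiplier error by $e^{-\mathrm i\ip fa}$ and by a fixed smooth cutoff equal to $1$ on $B(0,f_{\max})$. The resulting kernel is at most $c\eps(1+|x|)^{-4}$, where $c$ can be made arbitrarily small. Integrating it against $|h(x+a+x')|\le\Gamma(x+a)(1+|x'|)$ gives~\eqref{eq:weights}.

\emph{Geometry of the cores.} Core points occupy a fraction at least $1-C\ell_0^{-1/3}$ of $\Tor$. For a core point $z$ in the $0$-cell $Q$, put
\[
X(z)=z+s_Q+o_Q.
\]
Suppose that the highest distinct ancestors of two $0$-cells have level $k$. Their core points are at least $2\ell_k^{2/3}$ apart, while their values of $s+o$ differ by at most $C\ell_k^{1/2}$. The images of different cores under $X$ are thus at least $\ell_0^{2/3}$ apart. In particular, $X$ is injective and preserves area.

From now on, let $z$ be uniform on $\Tor$ and independent of the run. For every nonnegative stationary field $\Psi$,
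\begin{equation}\label{eq:transport}
\E[\Psi(X(z));\,z\text{ is a core point}]\le\E\Psi(0).
\end{equation}

\emph{Local estimates.} Write $X=X(z)$ and $a=z+s_Q-z_Q$. Then $|a|\le\ell_0$ and $p_Q+a=X$. Since $h$ is band-limited, $|\tilde h(X+\zeta)-\tilde h(X)|\le C\Gamma(X)|\zeta|$ for every $\zeta$. Also $\Gamma(X+\zeta)\le\Gamma(X)(1+|\zeta|)$.

Condition on $h$, $z$ and the past at the end of a fix with error $\zeta$. By~\eqref{eq:weights}, the next term of $\hat h_Q(a)$ has mean within $C\Gamma(X)(\eps+|\zeta|)$ of $\tilde h(X)$. Its variance is at most $C_{\eps,\ell_*}(1+\Gamma(X))^2(1+|\zeta|)^2$. The variable $\Gamma(X)$ is tight by~\eqref{eq:transport}, so Lemma~\ref{lem:sweep} makes the average bias negligible. Over the $m'$ fixes at $Q$,
\[
\sum(1+|\zeta|)^2\le\Big(\sum(1+|\zeta|)^{3/2}\Big)^{4/3}=O_P(m'^{4/3}).
\]
The martingale part of the average thus has predictable variance $O_P(m'^{-2/3})=o_P(1)$. Hence $\hat h_Q(a)-\tilde h(X)$ is negligible.

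\emph{Global error.} Evaluate the loss at the translation $c=\bar o$, and put $\xi_Q'=\hat o_Q-o_Q+\bar o$. In $\hat h(\cdot-\bar o)$, the value~\eqref{eq:estimator} is placed at $X+\xi_Q'$. By Lemma~\ref{lem:calib}, $\xi_Q'-\xi_Q$ is negligible and $\xi_Q$ is tight. Since $|\nabla h(X+\xi)|\le C\Gamma(X)(1+|\xi|)$, the difference $h(X+\xi_Q')-h(X+\xi_Q)$ is negligible too.

Cells with $|\xi_Q'|\le\ell_0^{1/2}$ have disjoint displaced cores. The other cells have a negligible fraction of the total area. Therefore, outside a set of negligible relative area, each point of $\Tor$ receives exactly one value, and both approximations above apply to it. The exceptional set contributes a vanishing amount to the expected loss, because $|\hat h|\le\bar h$ and $h$ has a bounded fourth moment. The same holds for runs that are abandoned or unfinished.

Let $[\tilde h]$ denote $\tilde h$ clipped to $[-\bar h,\bar h]$. Up to terms that vanish in our order of limits, the error is at most
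\[
\E\big[\big([\tilde h](X)-h(X+\xi_Q)\big)^2;\,z\text{ is a core point}\big]\le\E\big([\tilde h](0)-h(\xi)\big)^2,
\]
where $\xi\sim\Nor(0,\varsigma^2\eye)$ is independent of $h$. For the inequality, first average over $\xi_Q$, which is independent of $h$ and the atlas, and then use~\eqref{eq:transport}.

Finally let $\bar h\to\infty$. With $I=\pi\alpha\rho$, we have $\varsigma^2\to1/I$, and the right-hand side tends to
\[
\int S(f)\big(e^{-|f|^2/I}-2e^{-|f|^2/I}+1\big)\,df=D(\pi\alpha\rho).\qedhere
\]
\end{proof}

\end{document}
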